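# Sharp Limits on Extrapolation to Unobserved Response Combinations in Kernelized Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernelized discriminant analysis estimates the means of unobserved combinations of categorical responses from the observed ones. We determine how well any method can do this in the worst case over sets of observed combinations that identify the mean function. We consider $M\to\infty$ responses with $c$ categories each, the equally weighted agreement kernel of fixed order $q$, and a Gaussian mean function whose covariance is that kernel. Let $d$ be the model dimension, let $N=\binom Mq$, and suppose each observed combination has $r$ replicates, with $\log r=o(d\log M)$. The worst-case relative Bayes risk for the effects is $(1+o(1))\log N/\log(Nr)$. For fixed $c$, the worst-case relative squared error of the centered means has order $\min\{1,M^{q-1}\log M/\log(Mr)\}$. Thus the pair-agreement kernel can require $M^{\Omega(M)}$ replicates even though the model is correct and identified. We also show that the smallest possible eigenvalue of a nonsingular kernel matrix is $N^{-(1+o(1))d}$, and that upweighting exact matches by $c_0\le1$ causes a worst-case approximation error obeying the same law as the error of the means at $r=1/c_0$.

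**Keywords:** Categorical data analysis; Ill-conditioned designs; Kernel methods; Lower bounds

## 1. Introduction

Let $Y=(Y_1,\dots,Y_M)$ take values in $\mathcal C=\{0,\dots,c-1\}^M$, and suppose that the predictor satisfies
$$X\mid Y=v\ \sim\ \mathrm N_p\{g(v),\Sigma\},\qquad v\in\mathcal C. \tag{1}$$
When $M$ is large, a training sample contains only a small subset $D$ of the $c^M$ response combinations. Jin, Zhang, and Molstad (2025), hereafter JZM, estimate the remaining means by kernel regression. Their three basic kernels count the single responses, pairs, or triples on which two combinations agree. We call these the agreement kernels of order $q=1,2,3$.

The theory in JZM is conditional on an arbitrary $D$. Their Assumption 1 bounds the smallest eigenvalue of the kernel matrix below by $c_0$, which they suggest enforcing by upweighting exact matches. Their Theorem 2 bounds the error at any $v$ by an approximation term plus a statistical term. With $r$ replicates per observed combination, the statistical term is proportional to $r^{-1/2}$. Both terms depend on $D$, so the theorem leaves open how much accuracy can be guaranteed when $D$ is known only to identify $g$.

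For two additive factors, accuracy is governed by a graph Laplacian (Jochmans and Weidner 2019). Foucart and Shao (2026) study optimal recovery of approximately low-order tables from given entries. The worst case over $D$ is closer to the theory of ill-conditioned binary matrices (Graham and Sloane 1984). Building on Håstad (1994), Alon and Vu (1997) showed that the inverse of an $M\times M$ binary matrix can have norm $M^{(1/2+o(1))M}$. In essence, this settles the smallest eigenvalue when $q=1$ and $c=2$.

For $q\ge2$, the rows of the design matrix cannot be chosen freely, because the responses determine all the interaction columns. The closest result we know is that of Podolskii (2009), who constructed degree-$q$ threshold functions requiring weights $M^{\Omega(M^q)}$. That result leaves the constant in the exponent open. It also concerns one ill-determined direction, whereas estimation risk depends on how many there are and on how they affect the means. An upper bound on their number follows from the determinant argument of Lück (1994), which Grabowski (2015) showed to be nearly optimal for group rings.

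In this article, we construct designs that asymptotically attain the determinant bound, with its constant, for every fixed $q$ and every $c$. We use them to find the worst-case Bayes risk under Gaussian effects. The table gives the results for equal weights, fixed $c$, $M\to\infty$, and $\log r=o(M^q\log M)$.

| Kernel | Relative error of effects | Relative error of centered means |
|---|---|---|
| Hamming | $\sim \log M/\log(Mr)$ | $\sim \log M/\log(Mr)$ |
| Pair-agreement | $\sim 2\log M/\log(M^2r)$ | $\asymp\min\{1,M\log M/\log(Mr)\}$ |
| Triple-agreement | $\sim 3\log M/\log(M^3r)$ | $\asymp\min\{1,M^2\log M/\log(Mr)\}$ |

## 2. Extrapolation with Agreement Kernels

### 2.1. Model

For $1\le q<M$, define
$$k(v,v')=\sum_{S\subseteq[M],\,|S|=q}\mathbf 1(v_S=v'_S),\qquad N=k(v,v)=\binom Mq .$$
The reproducing kernel Hilbert space $\mathcal H$ consists of the functions
$$h(v)=\sum_{|S|=q}\theta_{S,v_S}. \tag{2}$$
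The norm $\|h\|_{\mathcal H}$ is the smallest Euclidean norm of an effect vector $\theta$ representing $h$. The dimension of $\mathcal H$ is $d=\sum_{i=0}^q\binom Mi(c-1)^i$.

We call elements of $\mathcal C$ *cells* and subsets $D\subseteq\mathcal C$ *designs*. A design is *identifying* if no nonzero $h\in\mathcal H$ vanishes on it, and *saturated* if in addition $|D|=d$. Every identifying design contains a saturated one. For saturated $D$, the kernel matrix $K_D=\{k(v,v')\}_{v,v'\in D}$ is nonsingular.

We study one coordinate of (1) with unit noise variance, observed $r$ times at each $v\in D$. The mean function $g$ has the form (2) with independent standard normal effects. Its covariance is therefore $k$, so the kernel is correctly specified.

Our lower bounds carry over to the sparse $p$-dimensional model of JZM. To see this, take $\Sigma=I_p$, let the active coordinates be independent copies of $g$, and reveal which coordinates are active.

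### 2.2. Measures of Error

Write $\operatorname{Var}(h)$ for the variance of $h(v)$ when $v$ is uniform on $\mathcal C$. We consider the relative Bayes risks
$$R_D(r)=\inf_{\widehat g}\frac{\mathrm E\|\widehat g-g\|_{\mathcal H}^2}{\mathrm E\|g\|_{\mathcal H}^2},\qquad V_D(r)=\inf_{\widehat g}\frac{\mathrm E\operatorname{Var}(\widehat g-g)}{\mathrm E\operatorname{Var}(g)} .$$
The first measures error in the effects. The second is the mean squared error over all response combinations after removing a common intercept. Ignoring the data gives relative error one in both.

Define self-adjoint operators on $\mathcal H$ by $\langle h,Qh\rangle_{\mathcal H}=\sum_{v\in D}h(v)^2$ and $\langle h,\Gamma h\rangle_{\mathcal H}=\operatorname{Var}(h)$. The nonzero eigenvalues of $Q$ are those of $K_D$. Since $g$ is a standard Gaussian element of $\mathcal H$, its posterior covariance is $(I+rQ)^{-1}$. Hence
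$$R_D(r)=\frac{\operatorname{tr}(I+rQ)^{-1}}{d},\qquad V_D(r)=\frac{\operatorname{tr}\{\Gamma(I+rQ)^{-1}\}}{\operatorname{tr}\Gamma}. \tag{3}$$
Kernel ridge regression on the cell means, with penalty $1/r$, attains both infima. We use (3) for all real $r>0$, and write $R^*(r)$ and $V^*(r)$ for the maxima over identifying designs.

## 3. Theoretical Properties

### 3.1. Conditioning of the Kernel Matrix

We begin with an upper bound, which is Lück's determinant argument applied to $K_D$. All proofs are in the supplementary materials.

**Proposition 1** (Determinant bound). *If $K_D$ is nonsingular with eigenvalues $\lambda_i$, then*
$$\sum_i\log(1+N/\lambda_i)\le d\log(2N). \tag{4}$$
*Moreover, $R^*(r)\le\log(2N)/\log(Nr)$ for all $r\ge1$.*

By (4), at most $(1+o(1))d/\tau$ eigenvalues can be as small as $N^{1-\tau}$. The proof uses only the rank, diagonal, and integrality of $k$. Our main construction shows that the much stronger structure of agreement kernels gives no asymptotic improvement.

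**Theorem 1** (Extremal designs). *Fix $q\ge1$ and $\epsilon\in(0,1)$. There is an $M_0(q,\epsilon)$ such that the following holds for all $M\ge M_0$, $c\ge2$, and $\tau\ge1$. There are a saturated design $D$ and a subspace $W\subseteq\mathcal H$ with $\dim W\ge\lfloor(1-\epsilon)d/\tau\rfloor$ such that*
$$\sum_{v\in D}h(v)^2\le N^{1-\tau}\|h\|_{\mathcal H}^2,\qquad h\in W. \tag{5}$$
*Consequently, as $M\to\infty$ and uniformly in $c$,*
$$\min_{D:\ K_D\text{ nonsingular}}\lambda_{\min}(K_D)=N^{-(1+o(1))d}. \tag{6}$$

Equation (6) gives, to first order in the exponent, the best constant in Assumption 1 of JZM that follows from nonsingularity alone. For binary responses and the pair-agreement kernel, it is $M^{-(1+o(1))M^2}$.

### 3.2. Out-of-Sample Estimation

In this subsection, $q$ is fixed, $M\to\infty$, and $r=r_M$ satisfies
$$r\ge1,\qquad \log r=o(d\log M). \tag{7}$$
Some such restriction is necessary: by (6), the risk is at most $N^{(1+o(1))d}/r$.

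**Theorem 2** (Estimation of effects). *Under (7), for any sequence $c=c_M\ge2$,*
$$R^*(r)=(1+o(1))\frac{\log N}{\log(Nr)} .$$

When $q\ge2$ and $c$ is fixed, the main effects span only $M(c-1)$ of the $d$ directions but carry a constant share of $\mathrm E\operatorname{Var}(g)$. A design can concentrate its ill-conditioning in directions with large main effects. The means are then harder to estimate than Theorem 2 suggests.

**Theorem 3** (Estimation of means). *Suppose (7) holds.*

*(a) If $q=1$, then $V^*(r)=(1+o(1))\log M/\log(Mr)$ for any sequence $c=c_M\ge2$.*

*(b) If $q\ge2$ and $c$ is fixed, then*
$$V^*(r)\asymp\min\left\{1,\frac{M^{q-1}\log M}{\log(Mr)}\right\},$$
*with constants depending only on $q$ and $c$.*

In particular, no number of replicates polynomial in $M$ gives consistency over all identifying designs, whatever estimator is used.

Next, consider the modified kernel $k(v,v')+c_0\mathbf 1(v=v')$ that JZM propose in order to satisfy their Assumption 1. For this kernel, the approximation term in their Theorem 2 is $|e(v)|$, where $e=0$ on $D$ and
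$$e(v)=g(v)-g_D^\top(K_D+c_0I)^{-1}k_D(v),\qquad v\notin D .$$
Here $g_D=\{g(v')\}_{v'\in D}$ and $k_D(v)=\{k(v,v')\}_{v'\in D}$. Let $A^*(c_0)$ be the maximum of $\mathrm E\operatorname{Var}(e)/\mathrm E\operatorname{Var}(g)$ over identifying designs.

**Corollary 1** (Approximation error). *If $r=1/c_0$ satisfies (7), then both parts of Theorem 3 hold with $A^*(c_0)$ in place of $V^*(r)$.*

For the Hamming kernel and any fixed $c_0\in(0,1]$, this gives $A^*(c_0)\to1$. The approximation term can thus be asymptotically as large as the signal, with no noise and a correctly specified model.

### 3.3. Two versus Three Responses

The logarithmic rate already appears at $M=3$, provided there are enough categories.

**Proposition 2** (Few responses). *Let $q=1$ and $r\ge1$.*

*(a) If $M=2$, then $V^*(r)\le2r^{-1/2}$ for every $c$.*

*(b) If $M=3$, $L=1+\lceil\log_4r\rceil$, and $c\ge24L$, then $V^*(r)\ge1/(36L)$.*

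By Proposition 1 and equation (9) below, the order in (b) is exact.

## 4. Discussion

The bounds of JZM depend on the design, and our results show how much of that dependence is unavoidable. With the unmodified kernel and a saturated design, the approximation error is zero, but the statistical error can decay only logarithmically throughout the range (7). Upweighting exact matches moves the same difficulty into the approximation term. A polynomial guarantee therefore needs a quantitative assumption on which combinations are observed.

Theorem 1 also determines the constant in the exponent of Podolskii's bound, by the reduction used by Alon and Vu. Take $c=2$ and a saturated design given by Theorem 1 for (6), and let $B$ evaluate the monomials of degree at most $q$ on it. By (5) and (10) below, some row of $B^{-1}$ has $\ell_1$ norm at least $d^{(1/2-o(1))d}$. Choose a polynomial of degree at most $q$ that is nowhere zero on $\mathcal C$ and whose signs on $D$ match that row. Every integer polynomial of degree at most $q$ with the same signs has absolute value at least one on $D$, and so has a coefficient at least $d^{(1/2-o(1))d}$ in absolute value. This matches the classical upper bound $d^{(1/2+o(1))d}$ (Muroga 1971).

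Our results concern worst-case designs, and do not imply poor performance under nearly uniform response probabilities, as in the simulations of JZM. The upper bounds treat one predictor at a time and exclude the cost of variable selection. We have not determined the constant in Theorem 3(b), the constant for fixed $M\ge3$, or the effect of unequal weights or numbers of categories.

## Supplementary Materials

### S.1. Preliminaries

**Poorly observed subspaces.** Suppose $\langle h,Qh\rangle_{\mathcal H}\le\delta\|h\|_{\mathcal H}^2$ on a subspace $W$ with orthogonal projection $P_W$. Then
$$(I+rQ)^{-1}\succeq(1+r\delta)^{-1}P_W. \tag{8}$$
To see this, write $\langle a,(I+rQ)^{-1}a\rangle=\max_h\{2\langle a,h\rangle-\langle h,(I+rQ)h\rangle\}$ and restrict the maximum to $W$.

**The operator $\Gamma$.** Expand each $\mathbf 1(v_m=v_m')$ in an orthonormal basis for the uniform measure that contains the constant function. This shows that $\Gamma$ is zero on constants and has eigenvalue $c^{-q}\binom{M-i}{q-i}$ on the analysis-of-variance components of order $i\in[q]$. Thus $\|\Gamma\|=c^{-q}Nq/M$ and $\operatorname{tr}\Gamma=N(1-c^{-q})$. It follows that
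$$V_D\le\frac{qd}{M(c^q-1)}R_D,\qquad\text{and, if }q=1,\quad V_D=\frac{dR_D-\xi}{d-1}\ \text{ for some }\xi\in[0,1]. \tag{9}$$

**Monomials.** A *monomial* of degree $|S|$ is a function $\mu(v)=\prod_{m\in S}\mathbf 1(v_m=l_m)$ with levels $l_m\in[c-1]$. Those of degree at most $q$ form a basis of $\mathcal H$. Write $\beta$ for the coefficient vector of $h$ in this basis.

The *cell of $\mu$* equals $l$ on $S$ and zero elsewhere. The value of $h$ there is the sum of the coefficients of the monomials dividing $\mu$. Suppose some degree-$q$ monomials are designated as *used*, and all other monomials as unused. By induction on degree, $h$ vanishes on the cells of all unused monomials if and only if all unused coefficients vanish.

If $h$ contains only degree-$q$ monomials with levels at most $c'\le c-1$, then
$$(1-c'/c)^q\|\beta\|_2^2\le\|h\|_{\mathcal H}^2\le\|\beta\|_2^2. \tag{10}$$
The upper bound is immediate from (2). For the lower bound, let $\Delta:\mathbb R^c\to\mathbb R^{c'}$ subtract from each of the coordinates $1,\dots,c'$ the average of the remaining $c-c'$ coordinates. Then $\|\Delta\|^2=c/(c-c')$. Applying $\Delta$ to $h$ in every response of a $q$-set $S$ removes all terms that do not involve all of $S$. Hence $\beta_S=\Delta^{\otimes q}\theta_S$ for every representation (2), and summing over $S$ proves (10).

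### S.2. Proof of Proposition 1

A nonsingular $K_D$ is a positive definite integer matrix of order at most $d$ with diagonal entries $N$. Therefore $\sum_i\log\lambda_i\ge0$, while concavity gives $\sum_i\log(\lambda_i+N)\le d\log(2N)$. Subtracting proves (4).

Deleting cells cannot decrease the risk, so it suffices to bound $R_D$ for saturated $D$. Since $R_D$ is nonincreasing,
$$R_D(r)\log(Nr)\le\int_{1/N}^\infty R_D(t)\frac{dt}t=\frac1d\sum_i\log(1+N/\lambda_i)\le\log(2N).\qquad\square$$

### S.3. Representing Linear Equations by Cells

We will make cells act as linear equations with coefficients as large as $N^{1/2-o(1)}$, while keeping almost all $d$ unknowns free. The first lemma supplies the large coefficients. It restates the familiar least eigenvalue of the graph of a net (Bruck 1963).

**Lemma 1.** *Let $\ell$ be prime and $T\le\ell$. Let $\mathcal L$ be the space of real functions on $\mathbb F_\ell^2$ that sum to zero on every line with slope in $\{0,\dots,T-1\}$. Then $\dim\mathcal L\ge\ell^2-T\ell$. For each point $a$ and integer $0\le b\le T$, there is a set $X_{a,b}$ such that*
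$$\sum_{x\in X_{a,b}}u(x)=-b\,u(a),\qquad u\in\mathcal L.$$

*Proof.* There are $T\ell$ constraints. Let $X_{a,b}$ be the union of the lines through $a$ with slopes $0,\dots,b-1$, with $a$ removed. These punctured lines are disjoint, and $u$ sums to $-u(a)$ on each. $\square$

The second lemma lets one cell involve several sets of interactions without activating interactions between them. Stronger results are known for graphs (Alon, Moitra, and Sudakov 2013; see also Birk, Linial, and Meshulam 1993). We give a direct proof for every $q$.

**Lemma 2.** *Fix $q\ge1$, $\nu\ge2$, and $\eta>0$. For arbitrarily large $G$, one can retain at least a $1-\eta$ fraction of the $q$-subsets of $[G]$ and partition them into families with the following property. Each family consists of $\nu$ disjoint sets, and its union contains no other retained set.*

*Proof.* For $q=1$, take $G$ divisible by $\nu$. For $q\ge2$, identify $[G]$ with $\mathbb Z_\nu^J$ and fix an integer $m>1/\eta$. For a $q$-set $E$, let $A(E)\subseteq[J]$ be the positions at which all its members agree, and let $\chi(E)=\sum_{i\in A(E)}i\bmod m$. Retain $E$ if:

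1. any two members differ in at least two positions;
2. $\chi(E)\ne0$;
3. some $i\in A(E)$ is congruent to $\chi(E)$ modulo $m$.

For $q$ independent uniform vertices, positions belong to $A(E)$ independently with probability $\nu^{1-q}\in(0,1)$. As $J\to\infty$, with probability tending to one, condition 1 holds and $A(E)$ contains every residue. Also, $\chi(E)$ tends to the uniform distribution, because the positions congruent to one contribute an independent binomial variable with a growing number of trials. The retained fraction therefore tends to $1-1/m$.

For retained $E$, let $i$ be the least position in condition 3. The family of $E$ consists of its $\nu$ translates in position $i$. They have the same agreement set and distances, so they are retained and select the same $i$. Thus the families form a partition. The translates are disjoint by condition 1.

Consider any other $q$-subset of their union. If it contains two translates of one vertex, it violates condition 1. Otherwise it contains one translate of each vertex of $E$, with shifts not all equal. Its agreement set is then $A(E)\setminus\{i\}$, so it violates condition 2. $\square$

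**Lemma 3.** *Fix $q\ge1$, $\nu\ge2$, and $\epsilon\in(0,1)$. For large $M$, uniformly in $c$, there are a design $D_0$ and an integer $T$ with $T^{2q}=N^{1-o(1)}$ such that $\mathcal H_0=\{h\in\mathcal H:h=0\text{ on }D_0\}$ has the following properties.*

*(i) Its elements contain only degree-$q$ monomials and satisfy $\|\beta\|_2^2\le C\|h\|_{\mathcal H}^2$, where $C=C(q,\epsilon)$.*

*(ii) A subset of the coefficients, called variables and links, forms a coordinate system on $\mathcal H_0$. There are $F\ge(1-\epsilon/4)d$ variables. They are divided into modules, each consisting of $\nu$ blocks of $f$ variables, where $f\to\infty$. There is one link per module.*

*(iii) On $\mathcal H_0$, each of the following forms equals evaluation at some cell, up to sign:*

- *$\sum_{t=1}^\nu b_t^q\,y_t$, where $y_t$ is any variable in block $t$ of a given module and $b_t\in\{0,\dots,T\}$;*
- *$w$ and $y+w$, where $w$ is any link and $y$ is any variable.*

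*Proof.* Choose a small $\eta>0$ and a large $G$ from Lemma 2. Let $\ell$ be the largest prime with $(G+1)\ell^2\le M$, and put $T=\lfloor\ell/\log\ell\rfloor$. The prime number theorem gives $\ell^2\sim M/(G+1)$, so $T^{2q}=N^{1-o(1)}$.

Form $G$ disjoint groups of $\ell^2$ responses, each indexed by $\mathbb F_\ell^2$, and one spare group of the same size. Order the groups within each retained $q$-set. Put $c'=\lfloor(1-\eta)c\rfloor$, so that $c'\ge(1-2\eta)(c-1)$.

A *block* is specified by a retained set $E$ and a level vector $l\in[c']^q$. Its monomials take one response from each group of $E$, at level $l_i$ in the $i$th group. Their coefficients form an array indexed by $(\mathbb F_\ell^2)^q$. A *module* consists of the $\nu$ blocks with a common family and a common $l$.

Assign to each module a different degree-$q$ monomial in the spare group, with levels at most $c'$. Its coefficient is the module's link. There are enough such monomials once $\ell^2\ge G$. Declare the block and link monomials used, and put the cells of all unused monomials in $D_0$. Then (10) gives (i) with $C=\eta^{-q}$.

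Fix a module with family $E_1,\dots,E_\nu$ and level vector $l$. Choose any subset $X_{t,i}$ of the $i$th group of $E_t$, for each $t$ and $i$. Consider the cell equal to $l_i$ on each $X_{t,i}$ and zero elsewhere. By Lemma 2, every used monomial that is nonzero at this cell belongs to the module. When the unused coefficients vanish, the value of $h$ at the cell is therefore
$$\sum_{t=1}^\nu\ \sum_{x\in X_{t,1}\times\cdots\times X_{t,q}}\beta^{(t)}_x, \tag{11}$$
where $\beta^{(t)}$ is the array of block $t$.

In (11), take the sets to be empty outside one block. Within that block, take one set to be a line of slope less than $T$ and the others to be singletons. Add all such cells to $D_0$. Then $\mathcal H_0$ consists exactly of the functions whose unused coefficients vanish and whose block arrays lie in $\mathcal L^{\otimes q}$.

In each block, choose $f=(\dim\mathcal L)^q$ entries that form coordinates on $\mathcal L^{\otimes q}$. These are the variables. Since $d\sim(c-1)^qM^q/q!$ uniformly in $c$,
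$$\frac Fd\ge(1-o(1))(1-\eta)(1-2\eta)^q\,\frac{q!\binom Gq}{(G+1)^q}.$$
For small $\eta$ and large $G$, this proves (ii).

If $y_t$ is the entry $(a_1,\dots,a_q)$ of block $t$, take $X_{t,i}=X_{a_i,b_t}$ from Lemma 1. Then (11) equals $(-1)^q\sum_tb_t^qy_t$. The cell of a link monomial evaluates to $w$. Finally, superimpose the cells of a variable monomial and a link monomial. No other used monomial is nonzero at the resulting cell, so it evaluates to $y+w$. $\square$

### S.4. Proofs of Theorems 1 and 2

Any nonsingular system of the forms in Lemma 3(iii) gives cells that, together with $D_0$, form an identifying design. Passing to a saturated subdesign preserves (5). We construct one system for large $\tau$ and another for bounded $\tau$. In both, $W\subseteq\mathcal H_0$, so the elements of $W$ contain only degree-$q$ monomials.

**Case 1: $\tau\ge12/\epsilon$.** Apply Lemma 3 with $\nu=2$. List the variables module by module, alternating between the two blocks within each module. Put $L=\lfloor(1+\epsilon/2)\tau\rfloor$, and cut from the list $j=\lfloor F/L\rfloor$ disjoint segments of length $L$. Then $j\ge\lfloor(1-\epsilon)d/\tau\rfloor$.

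For each segment $y_1,\dots,y_L$, use the following forms:

- the starting form $y_1$;
- $y_{i+1}+T^qy_i$, when $y_i$ and $y_{i+1}$ lie in the same module;
- $y_i+w$ and $w+y_{i+1}$ otherwise, where $w$ is the link of the module containing $y_i$.

Use each remaining variable and link as a form by itself. This system is triangular and nonsingular.

Let $W$ be the $j$-dimensional subspace of $\mathcal H_0$ on which all forms except the starting forms vanish. On $W$, the left side of (5) is at most the sum of $y_1^2$ over segments.

A segment crosses at most $1+L/(2f)$ module boundaries. Each crossing preserves $|y_i|$, and each other step multiplies it by $T^q$. The number of multiplications is at least
$$L-2-L/(2f)\ge(1+\epsilon/4-o(1))\tau,$$
uniformly in $\tau$. By Lemma 3(i), the left side of (5) is at most $CN^{-(1+\epsilon/4-o(1))\tau}\|h\|_{\mathcal H}^2$. This proves (5) for large $M$.

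**Case 2: $1\le\tau<12/\epsilon$.** Apply Lemma 3 with $\nu$ a fixed power of two satisfying $\nu\ge48/\epsilon^2$. Put $b=\lfloor(1-\epsilon/4)\nu/\tau\rfloor$. Then
$$1\le b<\nu,\qquad b/\nu\ge(1-\epsilon/2)/\tau,\qquad \nu/b\ge\tau+\epsilon/4 .$$

Write $b=\sum_{i\in I}2^i$ in binary, and let $P(t)=\prod_{i\in I}(1+t^{2^i})$. This polynomial has degree $b$, constant term one, and coefficients in $\{0,1\}$. It divides
$$1-t^\nu=(1-t)\prod_{2^i<\nu}(1+t^{2^i}).$$
The quotient $\widetilde P$ has degree $\nu-b$ and leading coefficient $-1$. Set $z=\lfloor T^{1/b}\rfloor^q$, so that $z^{2b}=N^{1-o(1)}$.

Divide each module into $f$ tuples containing one variable from each block. Regard a tuple as the coefficients of a polynomial $y(t)$ of degree less than $\nu$. Use as forms the coefficients of $t^0,\dots,t^{\nu-1}$ in $P(zt)y(t)$. Their nonzero multipliers are powers $z^i$ with $i\le b$, each of which is the $q$th power of an integer at most $T$. Thus Lemma 3(iii) applies. Use each link as a form by itself. The system is triangular with unit diagonal.

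Let $W$ consist of the elements of $\mathcal H_0$ whose links vanish and whose tuples each have the form $y(t)=\widetilde P(zt)s(t)$ with $\deg s<b$. Then $\dim W=Fb/\nu\ge(1-\epsilon)d/\tau$. Because
$$P(zt)y(t)=(1-z^\nu t^\nu)s(t),$$
the forms attached to a tuple have sum of squares $\|s\|_2^2$, where norms of polynomials refer to their coefficient vectors.

The leading term of $\widetilde P(zt)$ dominates as $z\to\infty$, so $\|y\|_2\ge z^{\nu-b}\|s\|_2/2$ for large $M$. Hence the left side of (5) is at most
$$4Cz^{-2(\nu-b)}\|h\|_{\mathcal H}^2=N^{1-\nu/b+o(1)}\|h\|_{\mathcal H}^2\le N^{1-\tau}\|h\|_{\mathcal H}^2 .$$
Only finitely many values of $b$ occur, so the threshold on $M$ is uniform in $\tau$.

For (6), take $\tau=(1-\epsilon)d$ in (5) and let $\epsilon\downarrow0$. The matching bound $\lambda_{\min}\ge(2N)^{-d}$ follows from (4). This proves Theorem 1.

For Theorem 2, take $\tau=(1+\epsilon)\log(Nr)/\log N$. Then $rN^{1-\tau}=(Nr)^{-\epsilon}\to0$, and $d/\tau\to\infty$ by (7). Equations (3), (5), and (8) give
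$$R^*(r)\ge(1-o(1))\frac{1-\epsilon}{1+\epsilon}\cdot\frac{\log N}{\log(Nr)} .$$
Let $\epsilon\downarrow0$ and combine with Proposition 1. $\square$

### S.5. Proof of Theorem 3

If $q=1$, then (9) gives $|V_D-R_D|\le1/(d-1)$. This is $o\{\log M/\log(Mr)\}$ by (7), so (a) follows from Theorem 2. The upper bound in (b) follows from (9), Proposition 1, and $V_D\le1$.

For the lower bound in (b), we extend a poorly observed subspace so that its elements acquire large main effects. Implied constants depend only on $q$ and $c$.

**The initial subspace.** Form five disjoint parts $P_0,\dots,P_4$ of $m=\lfloor M/5\rfloor$ responses each. Apply Theorem 1 to the responses in $P_0$, with $\epsilon=1/2$ and $\tau=1+\log r/\log\binom mq$. Using (7) and (10), and passing to a subspace, we obtain an identifying design $D$ on $P_0$ and a space $W$ of dimension
$$j\le m/2,\qquad j\asymp\min\{M,\ M^q\log M/\log(Mr)\},$$
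on which $\sum_{v\in D}h(v)^2\le\|\beta\|_2^2/r$. Its elements contain only degree-$q$ monomials.

Choose $j$ monomial coefficients $y_1,\dots,y_j$ whose determinant on a fixed basis of $W$ is largest in absolute value. By Cramer's rule, every coefficient on $W$ is a combination of the $y_i$ with weights in $[-1,1]$. Hence $\|\beta\|_2^2\lesssim M^{q+1}\|y\|_2^2$.

**The extension.** Extend the cells of $D$ by zeros. We introduce new degree-$q$ monomials, each lying within one part. Suppose a function contains only degree-$q$ monomials that lie within single parts. Then superimposing the cells of such monomials from distinct parts gives a cell at which the function equals the sum of their coefficients.

Given a coefficient $\alpha$ in $P_0$ or $P_1$, choose new monomials in $P_2,P_3,P_1$, with coefficients $\alpha',\alpha'',\alpha^+$. Add cells for the equations
$$\alpha+\alpha'=0,\qquad\alpha+\alpha''=0,\qquad\alpha'+\alpha''+\alpha^+=0. \tag{12}$$
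These imply $\alpha^+=2\alpha$. Starting from each $y_i$, repeat this standard doubling step $L=\lceil\log_2M\rceil$ times. There are enough monomials because $q\ge2$, so that $jL\le\binom mq$ for large $M$.

Mark $j$ responses $m_1,\dots,m_j$ in $P_4$. Let $U$ be the unmarked responses in $P_4$, so that $|U|\ge m/2$. For each $i$ and each $(q-1)$-subset $A\subseteq U$, introduce the monomial
$$\mathbf 1(v_{m_i}=1)\prod_{a\in A}\mathbf 1(v_a=1).$$
Add the cell that sums its coefficient with the last coefficient of chain $i$. The resulting equation sets the new coefficient to $-2^Ly_i$.

Finally, add the cell of every remaining monomial of degree at most $q$ that is not supported in $P_0$. The resulting design $\widetilde D$ is identifying. Indeed, $D$ determines the coefficients supported in $P_0$, the cells just added determine the remaining unused coefficients, and the other cells determine the new coefficients in order.

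Each $h\in W$ extends linearly and injectively to a function $\widetilde h$ that equals $h$ on $D$ and vanishes on $\widetilde D\setminus D$. Write $\widetilde\beta$ for its coefficients and $\widetilde W$ for the space of extensions. By (10),
$$\sum_{v\in\widetilde D}\widetilde h(v)^2\le\|\widetilde\beta\|_2^2/r\le c^q\|\widetilde h\|_{\mathcal H}^2/r .$$

**The variance.** Since $4^L\ge M^2$, adding the original, doubling, and output coefficients gives
$$\|\widetilde h\|_{\mathcal H}^2\le\|\widetilde\beta\|_2^2\lesssim M^{q-1}4^L\|y\|_2^2 .$$
The main effect of response $m_i$ in $\widetilde h$ is
$$-2^Ly_i\binom{|U|}{q-1}c^{1-q}\{\mathbf 1(v_{m_i}=1)-1/c\}.$$
Analysis-of-variance components are orthogonal, so
$$\operatorname{Var}(\widetilde h)\gtrsim M^{2q-2}4^L\|y\|_2^2\gtrsim M^{q-1}\|\widetilde h\|_{\mathcal H}^2 .$$
Therefore $\operatorname{tr}(\Gamma P_{\widetilde W})\gtrsim jM^{q-1}$. Since $\operatorname{tr}\Gamma\le N$, equations (3) and (8) give $V_{\widetilde D}(r)\gtrsim j/M$, as required. $\square$

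### S.6. Proof of Corollary 1

Off $D$, the function $e$ equals $\widetilde e=(I+Q/c_0)^{-1}g$. Moreover,
$$\mathrm E\sum_{v\in D}\widetilde e(v)^2=\operatorname{tr}\{Q(I+Q/c_0)^{-2}\}\le dc_0/4 .$$
Using $d\le Nc^q$ and $\operatorname{tr}\Gamma\ge N/2$, we obtain
$$\mathrm E\operatorname{Var}(e-\widetilde e)/\operatorname{tr}\Gamma\le c_02^{q-M}.$$

For $x\ge0$ and $t\ge3$, considering $x\le1$ and $x>1$ separately gives
$$(1+tx)^{-1}-t^{-1}\le(1+x)^{-2}\le(1+x)^{-1}.$$
Consequently,
$$V_D(t/c_0)-t^{-1}\le\mathrm E\operatorname{Var}(\widetilde e)/\operatorname{tr}\Gamma\le V_D(1/c_0).$$

Take $t=\log(M/c_0)$. Then $t/c_0$ satisfies (7), and $\log(Mt/c_0)\sim\log(M/c_0)$. Both $t^{-1}$ and $c_02^{q-M}$ are $o\{\log M/\log(M/c_0)\}$. The result follows from Theorem 3 and the triangle inequality for the seminorm $\{\mathrm E\operatorname{Var}(\cdot)\}^{1/2}$. $\square$

### S.7. Proof of Proposition 2

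(a) An identifying design is a connected bipartite graph on the $2c$ categories. Change the signs of the effects of the second response. Then $Q$ becomes the graph Laplacian $\Lambda$, restricted to vectors $u$ with zero sum.

Suppose $u(x)>0$. There is a simple path from $x$ to a vertex where $u\le0$. Telescoping the squared positive part of $u$ along this path and applying Cauchy–Schwarz gives
$$u(x)^2\le2\|u\|_2(u^\top\Lambda u)^{1/2}\le r^{-1/2}\,u^\top(I+r\Lambda)u .$$
The same holds when $u(x)<0$, by symmetry. Hence
$$\operatorname{tr}(I+rQ)^{-1}=\sum_x\ \sup_{0\ne u\perp\mathbf 1}\frac{u(x)^2}{u^\top(I+r\Lambda)u}\le2c\,r^{-1/2}.$$
Now apply (9) with $d-1=2(c-1)$.

(b) Choose $j=\lfloor c/(2L)\rfloor\ge12$ disjoint runs of $L$ consecutive levels in $\{1,\dots,\lfloor c/2\rfloor\}$. For a run starting at $a$, observe the starting cell $(a,0,0)$ and the cells
$$(l,l,0),\qquad(l,0,l),\qquad(l+1,l,l),\qquad a\le l<a+L-1 .$$
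Also observe the zero cell and the cells of all degree-one monomials that have not appeared. The displayed cells represent the equations (12), so the design is identifying.

The functions that vanish on all observed cells except the starting cells form a $j$-dimensional space. On this space, each run multiplies its starting coefficient by $2^{L-1}\ge\sqrt r$. By (10), inequality (8) holds with $\delta=2/r$. Then (9) gives
$$V_D(r)\ge\frac{j/3-1}{3(c-1)}\ge\frac{j}{12c}\ge\frac1{36L}.\qquad\square$$
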